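# How Many Networks Does a Laplacian Spectral Test Need? Sharp Limits for Two Sample Comparison of Gaussian Weighted Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Distances between Laplacian spectra, such as the Ipsen–Mikhailov distance, are used in network two-sample tests to capture global structure. We determine how much information about such structure the spectrum contains. The networks have $v$ vertices and independent Gaussian edge weights with a common variance. The alternative adds a delocalized, degree-preserving structure of bounded rank, such as balanced communities. Its strength $\theta$ is bounded away from zero and is scaled so that one centered adjacency spectrum detects it for any fixed $\theta>1$. We prove that the best test based on the eigenvalues of the combinatorial Laplacian needs $v^{o(1)}\max(1,ve^{-\theta^2})$ networks per group. The lower bound holds for every measurable function of the spectra. The upper bound is attained by a permutation $F$-test with a spectral distance tuned to the model parameters. Structure of any fixed strength therefore requires about as many networks as there are vertices. For a single network the sharp threshold is $\theta=\sqrt{\log v}$, which lies strictly inside the null spectrum. The main tool is an inequality for the Fisher information in the eigenvalues of a matrix observed with Gaussian orthogonal noise.

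**Key Words**: Network Data; Laplacian Spectrum; Ipsen–Mikhailov Distance; Permutation Test; Sample Complexity; Random Matrices.

**Short Title**: Limits of Laplacian Spectral Tests

## 1 Introduction

Populations of networks, such as the brain connectivity networks of patients and controls, are often compared through pairwise distances. Edit distances compare networks edge by edge. Spectral distances compare eigenvalues, need no vertex correspondence, and are meant to reflect overall organization (Donnat and Holmes, 2018). A prominent example is the distance of Ipsen and Mikhailov (2002) between smoothed Laplacian spectra, which Jurman et al. (2015) combined with the Hamming distance.

Feng, Qiu and Miao (2021) built a permutation $F$-test on a related combination of local and global information. They proved that it has exact level, studied the moments of its statistic, and pointed out that its power is much harder to analyze. Their simulations also found that giving more weight to the spectral term reduced power. This raises a basic question: how much power against global structure can a Laplacian spectrum supply, if the distance and the test are chosen in the best possible way?

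For adjacency eigenvalues under Gaussian noise, much is known. A low-rank signal of normalized strength $\theta>1$ creates an outlying eigenvalue (Benaych-Georges and Nadakuditi, 2011). For a rank-one signal with $\theta<1$, no eigenvalue test is reliable (Montanari, Reichman and Zeitouni, 2014; see also Perry et al., 2018). That lower bound uses the rotational invariance of the noise, which a random Laplacian does not have.

Work on random Laplacians has described their limiting spectrum, bulk statistics and extreme eigenvalues (Ding and Jiang, 2010; Huang and Landon, 2020; Campbell, Luh and O'Rourke, 2022). Limitations of particular procedures are also known. Von Luxburg, Belkin and Bousquet (2008) showed that unnormalized spectral clustering can fail when the relevant eigenvalue lies in the range of the degrees. Chen and Hero (2015) studied a phase transition for Laplacian community detection. Dan (2026) showed that tree statistics can miss degree-preserving differences. To our knowledge, no earlier result determines the information in the entire Laplacian spectrum, or the number of networks needed to use it.

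We determine both, up to factors $v^{o(1)}$, for Gaussian weighted networks with a delocalized, degree-preserving structure of bounded rank. For $\theta$ bounded away from zero, the squared Hellinger distance between the spectral laws with and without the structure is
$$v^{o(1)}\min\{1,\ e^{\theta^2}/v\}.$$
For fixed $\theta>1$, one centered adjacency spectrum is therefore more informative than $v^{1-\epsilon}$ Laplacian spectra. No choice of smoothing width, distance or statistic repairs this. In the other direction, one Laplacian spectrum suffices once $\theta$ exceeds $\sqrt{\log v}$ by a constant factor, although the null spectrum extends to $\sqrt{2\log v}$.

Section 2 describes the model and the tests. Section 3 states the results and gives an example, and Section 4 discusses their scope. The technical proofs are given in full in the Supplementary Text at the end.

## 2 Method

### 2.1 Parameterization and Spectral Distances

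A network on $v$ vertices is a symmetric matrix $A$ with zero diagonal. We use the model
$$A_{ij}=\mu+\sigma\big(\sqrt v\,S_{ij}+e_{ij}\big),\qquad i<j, \tag{1}$$
where the $e_{ij}$ are independent $N(0,1)$ variables, $\sigma>0$, and the symmetric matrix $S$ represents global structure. The case $S=0$ is the null model of Scenario 2.a in Feng, Qiu and Miao (2021). The *strength* of the structure is the operator norm $\theta=\|S\|$.

The Laplacian is $L=\operatorname{diag}(A\mathbf 1)-A$. It annihilates $u_0=\mathbf 1/\sqrt v$. Its other eigenvalues are a fixed affine function of those of
$$M=\frac{\mu vI-L}{\sigma\sqrt v}\quad\text{restricted to }u_0^\perp .$$
Let $P_S$ be the law of the spectrum of $M$. It is unchanged by relabeling the vertices.

A *spectral distance* is any distance between networks that depends only on their Laplacian eigenvalues. Examples are the Ipsen–Mikhailov distance with any width, distances between sorted eigenvalues, and distances between heat traces of $L$.

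### 2.2 Two Independent Sample Spectral Tests

Groups $\mathcal A$ and $\mathcal B$ each contain $n$ independent networks. Under $H_0$, all have $S=0$. Under $H_1$, those in $\mathcal B$ have structure $S$, possibly with a different vertex labeling for each subject.

A *spectral test* is any possibly randomized test that depends only on the $2n$ Laplacian spectra and the group labels. It may use $\mu$, $\sigma$ and $S$. This class contains the permutation $F$-test, energy and kernel tests, and nearest neighbor tests, whenever they are computed from a spectral distance.

We measure information by the Hellinger distance, $\mathsf h^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$. The metric $\mathsf h$ dominates total variation and does not increase under Markov kernels. Its square is jointly convex and subadditive over products.

## 3 Theoretical Properties of Spectral Tests

### 3.1 Assumptions

Fix $K\ge1$. We write $S=\sum_{l=1}^R\theta_lu_lu_l^\top$, with nonzero $\theta_l$ and orthonormal $u_l$, and assume the following.

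1. **Bounded rank**: $0\le R\le K$.
2. **Degree preservation**: $S\mathbf 1=0$. The expected degrees are then unchanged, apart from the omitted diagonal term.
3. **Delocalization**: $\|u_l\|_\infty\le K/\sqrt v$ for every $l$.

These conditions hold for every block-constant $S$ with zero row sums whose blocks each contain at least $v/K$ vertices. All limits are taken as $v\to\infty$ with $K$ fixed.

### 3.2 Information in the Laplacian Spectrum

**Theorem 1 (Limit on all spectral tests).** *For every $\epsilon>0$ and $v\ge v_0(K,\epsilon)$, every $S$ satisfying Assumptions 1–3 in model (1) obeys*
$$\mathsf h^2(P_S,P_0)\le v^{\epsilon}\,\frac{e^{\theta^2}}{v}.$$

**Theorem 2 (Attainment).** *In model (1), let $S$ satisfy Assumptions 1–3 and $\theta\ge1/K$.*

*(a) For every $\epsilon>0$ and $v\ge v_0(K,\epsilon)$, there is a function $Y$ of the spectrum of $M$ whose mean difference $\Delta=\mathbb E_SY-\mathbb E_0Y$ is positive and satisfies*
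$$\Delta^2\ge v^{-\epsilon}\min\{1,e^{\theta^2}/v\}\,\big(\operatorname{Var}_SY+\operatorname{Var}_0Y\big). \tag{2}$$
*The function $Y$ depends on $S$ only through an eigenvalue of largest modulus. Moreover,*
$$\mathsf h^2(P_S,P_0)\ge v^{-\epsilon}\min\{1,e^{\theta^2}/v\}.$$

*(b) If $\theta^2\ge(1+\delta)\log v$ for a fixed $\delta>0$, then the total variation distance between $P_S$ and $P_0$ tends to one.*

For bounded $\theta$, one can take $Y=\operatorname{tr}M^2$. When $\theta^2$ is comparable to $\log v$ and at most $9\log v$, $Y$ is a Lorentzian-smoothed spectral density of $M$, evaluated at one point with a width that shrinks with $v$.

The exponent has a simple interpretation. Random degrees spread the null spectrum out with Gaussian tails, so its density near $\theta$ is about $\rho=e^{-\theta^2/2}$. The structure adds one eigenvalue's worth of mass there, spread over a window of width about $\rho$. This window already holds about $v\rho^2$ eigenvalues, with Poisson-size fluctuations. Theorem 1 shows that no other feature of the spectrum, at any resolution, is substantially more informative.

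### 3.3 Power

**Corollary 3.** *In model (1), let $S$ satisfy Assumptions 1–3, and fix $\epsilon>0$ and $\alpha\in(0,1)$.*

*(a) If $n\le v^{1-\epsilon}e^{-\theta^2}$, every spectral test of level $\alpha$ under $H_0$ has power at most $\alpha+o(1)$.*

*(b) If $\theta\ge1/K$ and $n\ge v^\epsilon\max(1,ve^{-\theta^2})$, the level $\alpha$ permutation $F$-test with the spectral distance $|Y-Y'|$ has power tending to one. Here $Y$ is given by Theorem 2(a) with $\epsilon/2$.*

*Proof.* For (a), the total variation distance between the laws of the $2n$ spectra under $H_0$ and $H_1$ is at most $\sqrt n\,\mathsf h(P_S,P_0)$. This tends to zero by Theorem 1 with $\epsilon/2$.

For (b), given the pooled sample, $F$ is an increasing function of $(\bar Y_{\mathcal B}-\bar Y_{\mathcal A})^2$. Under a uniform permutation, this difference of means has mean zero and variance $2\hat s^2/n$, where $\hat s^2$ is the sample variance of all $2n$ values. The permutation $p$-value is therefore at most
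$$\frac{2\hat s^2}{n(\bar Y_{\mathcal B}-\bar Y_{\mathcal A})^2}.$$
Put $s^2=\operatorname{Var}_SY+\operatorname{Var}_0Y$. By (2), $s^2/(n\Delta^2)\to0$. Hence $(\bar Y_{\mathcal B}-\bar Y_{\mathcal A})/\Delta\to1$ in probability. Also $\mathbb E\hat s^2\le s^2+\Delta^2=o(n\Delta^2)$, so the $p$-value tends to zero in probability. ∎

The proof of (a) also applies when every network in either group has its own structure, provided each satisfies Assumptions 1–3 and has strength at most $\theta$.

### 3.4 An Example with Two Communities

Split the vertices into two equal communities. Let the mean weight be $\mu+\sigma\theta/\sqrt v$ within communities and $\mu-\sigma\theta/\sqrt v$ between them. Reversing the signs gives a weakly bipartite network, with the same conclusions. The table shows the number of networks needed to detect the structure when the parameters are known.

| Strength | Centered adjacency spectrum | Laplacian spectrum |
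|---|---|---|
| fixed $\theta>1$ | $1$ | $v^{1+o(1)}$ |
| $\theta^2=\beta\log v$, $0<\beta<1$ | $1$ | $v^{1-\beta+o(1)}$ |
| $\theta^2=\beta\log v$, $\beta>1$ | $1$ | $1$ |

The middle column is the known outlier result, and the last column follows from Theorems 1 and 2. Under $H_0$, the extreme eigenvalues of $M$ are asymptotic to $\pm\sqrt{2\log v}$ (Ding and Jiang, 2010; Campbell, Luh and O'Rourke, 2022). For $1<\beta<2$, a single spectrum therefore reveals the communities through an eigenvalue inside the null range.

## 4 Conclusion and Discussion

For Gaussian weighted networks, we have found the sample size exponent of Laplacian spectral testing against delocalized, degree-preserving structure of bounded rank. Information is lost when each network is reduced to its Laplacian eigenvalues, before any distance is chosen. For such alternatives with fixed $\theta>1$, the centered adjacency spectrum saves a factor $v^{1+o(1)}$ in sample size.

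The results have several limits.

- They determine exponents, not constants, and the optimal tests use the model parameters.
- They concern the combinatorial Laplacian. They do not cover the normalized Laplacian or alternatives that change the degrees.
- The proof uses Gaussian weights and does not cover binary networks.
- The combined distance of Feng, Qiu and Miao (2021) also uses individual edges. Our bounds apply to its spectral component used alone.

## Supplementary Text

Constants $c,C>0$ may depend on $K$ and $\epsilon$, and $v$ is always large enough in terms of these. A GOE matrix, of size $v$ or $v-1$, has independent centered Gaussian entries on and above the diagonal, with variance $2/v$ on it and $1/v$ off it. We use the Chernoff, Bernstein, bounded differences, Efron–Stein, Gaussian Poincaré and Gaussian chaos inequalities in their standard forms (Boucheron, Lugosi and Massart, 2013).

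Let $\varphi$ be the standard normal density, and put
$$m(z)=\int\frac{\varphi(t)\,dt}{t-z}=i\int_0^\infty e^{isz-s^2/2}\,ds .$$
Both $m$ and $m'$ are bounded on the closed upper half-plane. On the real line, $m=w+i\pi\varphi$, where $w$ is odd, $w(t)=-1/t+O(|t|^{-3})$ and $w'(t)=t^{-2}+O(t^{-4})$. In particular,
$$\operatorname{Im}m(t+is)\le\pi\varphi(t)+Cs,\qquad s\ge0. \tag{3}$$

### S1 Reduction to a Diagonal Matrix plus GOE

For a symmetric $v\times v$ matrix $B$, let $B^S$ be the compression of $B+S$ to $u_0^\perp$. Let $d_0,\dots,d_v$ be independent $N(0,1)$ variables and let $W$ be an independent GOE matrix. Put
$$D=\operatorname{diag}(d_1,\dots,d_v),\qquad X=D+W+d_0v^{-1/2}I .$$
The following representation is due to Huang and Landon (2020).

**Lemma S1.** *$M$ has the law of $X^S$.*

*Proof.* Both matrices are Gaussian with mean $S$. For symmetric $B$ with $B\mathbf 1=0$,
$$\operatorname{Var}\operatorname{tr}(MB)=\frac1v\sum_{i<j}(B_{ii}+B_{jj}-2B_{ij})^2=\sum_iB_{ii}^2+\frac2v\|B\|_F^2+\frac1v(\operatorname{tr}B)^2. \tag{4}$$
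This equals $\operatorname{Var}\operatorname{tr}(XB)$. ∎

Let $V=(u_0,\dots,u_R)$, and write its $j$th row as $c_j^\top/\sqrt v$. Then $|c_{jl}|\le K$ and $v^{-1}\sum_jc_jc_j^\top=I$. Define
$$\gamma_0=0,\qquad \gamma_l=1/\theta_l\ \ (l\ge1),\qquad \Gamma=\operatorname{diag}(\gamma_0,\dots,\gamma_R),\qquad \iota_l=1(\gamma_l\le0).$$
For $\operatorname{Im}z>0$, put
$$\mathcal M_B(z)=V^\top(B-z)^{-1}V,\qquad Z_B(z)=\pi^{-1}\operatorname{Im}\operatorname{tr}\log(\mathcal M_B(z)+\Gamma).$$
The matrix $\mathcal M_B+\Gamma$ has positive definite imaginary part, so its eigenvalues lie in the upper half-plane. With the principal logarithm, $Z_B$ is harmonic and takes values in $[0,R+1]$. It is thus the Poisson integral of its boundary values. The next lemma is the finite-dimensional form of Krein's spectral shift formula.

**Lemma S2.** *We have*
$$\det(B^S-z)=\theta_1\cdots\theta_R\,\det(B-z)\det(\mathcal M_B(z)+\Gamma). \tag{5}$$
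*If a real $t$ is not an eigenvalue of $B$ or $B^S$, then $Z_B(t)$ is the number of negative eigenvalues of $\mathcal M_B(t)+\Gamma$, and*
$$\#\{\text{eigenvalues of }B^S>t\}-\#\{\text{eigenvalues of }B>t\}=Z_B(t)-\sum_l\iota_l. \tag{6}$$

*Proof.* Apply the matrix determinant lemma to $B+S+su_0u_0^\top-z$, divide by $s$, and let $s\to\infty$. This gives (5). Taking arguments gives (6) up to an additive constant. The constant is identified by letting $t\to+\infty$, where $\mathcal M_B(t)=-I/t+O(t^{-2})$. ∎

### S2 The Information That Survives GOE Noise

For $x\in\mathbb R^{v-1}$, let $Q_x$ be the law of the spectrum of $\operatorname{diag}(x)+W$, where $W$ is now GOE of size $v-1$. Its density with respect to $Q_0$ is an average of Gaussian likelihood ratios over the orthogonal group. This density is positive and smooth in $x$.

The Fisher information in direction $f$ is
$$I_x(f)=\sup_\Psi\Big(\sum_if_ia_i\Big)^2,\qquad a_i=\frac{\partial}{\partial x_i}\int\Psi\,dQ_x,$$
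where $\Psi$ ranges over bounded functions with $\operatorname{Var}_{Q_x}\Psi\le1$. Differentiating the square root of the density gives
$$\mathsf h^2(Q_x,Q_{x+f})\le\frac14\int_0^1I_{x+sf}(f)\,ds. \tag{7}$$

For an index set $U$, define the divided difference
$$a[U]=\sum_{i\in U}\frac{a_i}{\prod_{j\in U\setminus\{i\}}(x_i-x_j)}.$$
Signed cycles are known to govern linear spectral statistics (Banerjee and Ma, 2017). Here we use them to control an arbitrary function of the spectrum.

**Lemma S3 (Cycle inequality).** *Suppose that the $x_i$ are distinct, $\Psi$ is bounded, and $\operatorname{Var}_{Q_x}\Psi\le1$. Then, for every $k\ge3$,*
$$\sum_ia_i^2\le v,\qquad\sum_{|U|=k}a[U]^2\le v^k .$$

*Proof.* The function $\Phi(B)=\mathbb E\Psi(\operatorname{spec}(B+W))$ is smooth and orthogonally invariant.

For each $U$, choose one cycle through its $k$ indices. For each edge $e$ of this cycle, add $s_e$ to the two corresponding entries of $\operatorname{diag}(x)$. Modulo the squares $s_e^2$, the characteristic polynomial of the block indexed by $U$ is
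$$\prod_{i\in U}(z-x_i)-2\prod_es_e .$$
Its roots are analytic near $s=0$. Modulo the same squares, they equal
$$x_i+\frac{2\prod_es_e}{\prod_{j\in U\setminus\{i\}}(x_i-x_j)} .$$
The mixed derivative of $\Phi$ in all the $s_e$, at zero, is therefore $2a[U]$.

Gaussian integration by parts now gives
$$\mathbb E\Big[\Psi\cdot v^{k/2}\prod_eW_e\Big]=2v^{-k/2}a[U],\qquad \mathbb E\big[\Psi\cdot\sqrt{v/2}\,W_{ii}\big]=\sqrt{2/v}\,a_i .$$
The variables multiplying $\Psi$ are centered and orthonormal. Bessel's inequality proves both bounds. ∎

In particular, by continuity in $x$ and (7),
$$\mathsf h^2(Q_x,Q_y)\le v|x-y|^2\quad\text{for all }x,y. \tag{8}$$

The cycle inequality forces $a_i$ to be nearly a polynomial in $x_i$ on short intervals. To use this, fix $0<\epsilon<1/100$ and $k=\lceil5/\epsilon\rceil$, and define $T>0$ by $\varphi(T)=v^{-1/2+2\epsilon}$.

Choose *cells* $J=[t_J-\ell_J,t_J+\ell_J]\subset[-T,T]$ with bounded overlap, where
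$$\varphi_J=\varphi(t_J),\qquad\ell_J=v^{-\epsilon}\varphi_J,\qquad n_J=v\varphi_J\ell_J\ge v^{3\epsilon}.$$
Choose also smooth functions $\chi_J\ge0$, supported in $J$, with $|\chi_J^{(p)}|\le C_p\ell_J^{-p}$ and $\sum_J\chi_J\le1$, with equality on $[-T+1,T-1]$. Such a partition of unity exists because $\varphi$ varies by a factor $1+o(1)$ over each cell. Put
$$\mathcal G_J=\big\{\chi_J(t)\,\big((t-t_J)/\ell_J\big)^p:\ 0\le p\le k-2\big\}.$$

**Lemma S4.** *Suppose that the $x_i$ are distinct, and that every open subinterval of each cell $J$ of length $\ell_J/k$ contains at least $n_J/(20k)$ of them. Then*
$$I_x(f)\le C\sum_J\frac1{\varphi_J\ell_J}\max_{g\in\mathcal G_J}\Big(\sum_if_ig(x_i)\Big)^2+Cv\sum_{|x_i|\ge T-1}f_i^2+Cv^{-3}|f|^2 .$$

*Proof.* Divide $J$ into $2k$ equal pieces, and select $k-1$ pairwise nonadjacent pieces. From each selected piece choose one coordinate, uniformly and independently. Call the resulting index set $U$. Let $p_U$ be the polynomial of degree at most $k-2$ with $p_U(x_j)=a_j$ for $j\in U$, and let $p_J=\mathbb E_Up_U$.

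By Lagrange's formula, the coefficients of $p_J$ in powers of $(t-t_J)/\ell_J$ are bounded by
$$C\Big(n_J^{-1}\sum_{x_i\in J}a_i^2\Big)^{1/2}.$$
For $i\notin U$, Newton's formula gives
$$a_i-p_U(x_i)=a[U\cup\{i\}]\prod_{j\in U}(x_i-x_j).$$
Each $U$ has probability at most $Cn_J^{1-k}$, and $\ell_J^2/n_J=v^{-1-\epsilon}$. Jensen's inequality, bounded overlap and Lemma S3 yield
$$\sum_J\sum_{x_i\in J}(a_i-p_J(x_i))^2\le Cv^{-(1+\epsilon)(k-1)}v^k\le Cv^{-3}.$$

Now write
$$a_i=\sum_J\chi_J(x_i)p_J(x_i)+\Big(1-\sum_J\chi_J(x_i)\Big)a_i+\sum_J\chi_J(x_i)\big(a_i-p_J(x_i)\big).$$
Multiply by $f_i$ and sum over $i$. Cauchy–Schwarz and $\sum_ia_i^2\le v$ bound the three resulting terms by the three terms in the statement. ∎

### S3 Proof of Theorem 1

Write $a\lesssim b$, or $a=O^*(b)$, if $|a|\le v^{C_0\epsilon}b$ for an absolute constant $C_0$. Since $\epsilon$ is arbitrary, it suffices to prove $\mathsf h^2(P_S,P_0)\lesssim e^{\theta^2}/v$. We may assume $\theta^2\le\log v$.

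Let $x_1\le\dots\le x_{v-1}$ be the eigenvalues of $D^S$. By Lemma S1 and orthogonal invariance, $P_S$ is the mixture $\mathbb EQ_x$ followed by an independent common shift $d_0/\sqrt v$. Let $\bar Q$ be the average of $Q_y$ over $y\sim N(0,I_{v-1})$. We will show that
$$\mathsf h^2(\mathbb EQ_x,\bar Q)\lesssim e^{\theta^2}/v. \tag{9}$$
Applying (9) to both $S$ and $0$ then proves the theorem.

The plan is to construct a configuration $y$ that is nearly an independent normal sample and has nearly the same local smooth statistics as $x$. Throughout this section,
$$\mathcal M(z)=\mathcal M_D(z)=\frac1v\sum_j\frac{c_jc_j^\top}{d_j-z},\qquad\eta(t)=\max\{v^{-2\epsilon}\varphi(t),v^{-1/2}\}.$$

**Step 1: Location of the signal.** Fix $t_0\ge3$ such that $|t+1/w(t)|\le1$ and $w'(t)\ge1/(2t^2)$ for $|t|\ge t_0$. For $l\ge1$, let $t_l$ be the solution of $w(t_l)=-\gamma_l$ with $|t_l|\ge t_0$, if there is one. Otherwise let $t_l=t_0\operatorname{sign}\theta_l$. In both cases $|t_l|\le\max(t_0,\theta+1)$. Define
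$$\rho_l=\varphi(t_l),\qquad r(t)=\min\Big\{1,\ \min_{l\ge1}\big(|t-t_l|+\rho_l\big)\Big\},\qquad\rho=\inf_tr(t).$$

We have $\rho\ge v^{-\epsilon}e^{-\theta^2/2}$. So (9) is trivial unless
$$\rho\ge v^{-1/2+10\epsilon}, \tag{10}$$
which we now assume. It suffices to prove (9) with right side $1/(v\rho^2)$. By (10), $|t_l|\le T-5$.

The function $r$ is 1-Lipschitz and $\varphi\le r$. Consequently, $r$ is within a factor two of $r_J=r(t_J)$ on each doubled cell, and
$$\int\frac{\varphi}{r^4}\le1+\int_{r<1}\frac1{r^3}\le\frac C{\rho^2}. \tag{11}$$

Put $E_0=[-t_0,t_0]$ and $E_l=E_0\cup[t_l-3\rho_l,t_l+3\rho_l]$ for $l\ge1$. On $E_l$ we have $\varphi\ge cr$. For $t\notin E_l$ with $|t|\le3\log v$, the choice of $t_0$ gives
$$|w(t)+\gamma_l|\ge\frac{c\,r(t)}{\log^2v},\qquad 1\big(w(t)+\gamma_l<0\big)=\iota_l-1(t<0)+1(t<t_l), \tag{12}$$
where the last indicator is omitted for $l=0$. Indeed, if $t$ has the sign of $\theta_l$, use the lower bound on $w'$ between $t$ and $t_l$. Otherwise, and for $l=0$, use $|w+\gamma_l|\ge|w|$.

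Since $\operatorname{Im}m=\pi\varphi$, it follows that
$$|m(t)+\gamma_l|\ge c\,r(t)/\log^2v\qquad\text{for all }|t|\le3\log v. \tag{13}$$

**Step 2: The comparison configuration.** From $d_1,\dots,d_v$, delete the first $R+1$ values that lie in $[-1,1]$. Call them $b_0^-,\dots,b_R^-$. Insert independent points $b_l^+$, uniform on $[t_l-\rho_l,t_l+\rho_l]$, for $1\le l\le R$. Call the sorted result $y^0\in\mathbb R^{v-1}$. On the exponentially unlikely event that the deletion is impossible, define $y^0$ arbitrarily.

Let $q=\lceil\log^2v\rceil$. Except with probability $e^{-c\log^2v}$, all deleted points have index at most $q$. On the exceptional event, we take the displacements below to be zero.

Fix a smooth function $\vartheta$ supported in $[-1,1]$, with integral one and vanishing moments of orders $1,\dots,k$. Define the smoothed step
$$\Sigma_b(t)=\int1\big(t<b+\eta(b)u\big)\vartheta(u)\,du .$$
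Define $\xi_l$ by
$$\xi_l\varphi=\pi^{-1}\arg(m+\gamma_l)-\iota_l+\Sigma_{b_l^-}-\Sigma_{b_l^+}, \tag{14}$$
omitting the last term for $l=0$. For $|t|\le3\log v$,
$$|\xi_l|\le\frac{v^\epsilon}r,\qquad|\xi_l'|\le\frac{v^{3\epsilon}}{r^2},\qquad\Big|\xi_l-\frac1{m+\gamma_l}\Big|\le\frac{v^\epsilon\varphi}{r^2}. \tag{15}$$
On $E_l$, these bounds follow directly from (13), (14) and $\varphi\ge cr$. Off $E_l$, equation (12) turns the right side of (14) into $\pi^{-1}[\arg(m+\gamma_l)-\arg(w+\gamma_l)]$. Thus
$$\xi_l=\int_0^1\operatorname{Re}\frac{1}{w+\gamma_l+is\pi\varphi}\,ds, \tag{16}$$
and (15) follows from (12).

Multiply $\xi_l$ by a smooth cutoff that equals one on $|t|\le2\log v$ and vanishes on $|t|\ge3\log v$. The first two bounds in (15) then hold on the whole line, up to a constant factor. Put
$$\Xi_j=\sum_lc_{jl}^2\xi_l .$$

Obtain $y$ from $y^0$ by replacing each retained $d_j$ with $d_j+\Xi_j(d_j)/v$, without reordering. Obtain $y'$ by making this replacement only for $j>q$.

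**Step 3: The comparison configuration is nearly normal.** We claim that
$$\mathsf h^2(\mathbb EQ_y,\bar Q)\lesssim1/(v\rho^2). \tag{17}$$
By (8) and (15), $\mathsf h^2(Q_y,Q_{y'})\lesssim1/(v\rho^2)$. It remains to bound the effects of displacement, deletion and insertion on the law of the unordered configuration.

*Displacement.* Condition on $d_1,\dots,d_q$ and the $b_l^+$, which fixes the functions $\Xi_j$. By (10) and (15), $|\Xi_j'|/v=o(1)$, so $t\mapsto t+\Xi_j(t)/v$ is a diffeomorphism. The squared Hellinger distance between $N(0,1)$ and its image under this map is
$$\int\Big(\sqrt{\varphi(t+\Xi_j/v)(1+\Xi_j'/v)}-\sqrt{\varphi}\Big)^2dt\le\frac C{v^2}\int\big(\Xi_j'^2+\Xi_j^2\log^2v\big)\varphi\lesssim\frac1{v^2\rho^2},$$
by (11). Summing over $j>q$ shows that the unordered laws of $y'$ and $y^0$ have squared distance $O^*(1/(v\rho^2))$.

*Deletion.* Put $p=\int_{-1}^1\varphi$. After deletion, the number of points in $[-1,1]$ is distributed as $\operatorname{Bin}(v,p)-R-1$, up to an exponentially unlikely event. Given this number, the unordered configuration has the same law as an independent normal sample of size $v-R-1$ with that count. The count is a mixture of bounded shifts of $\operatorname{Bin}(v-R-1,p)$. A unit shift of this binomial has squared Hellinger distance $O(1/v)$, as the ratio of successive probabilities shows. Deletion therefore costs $O(1/v)$.

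*Insertion.* Add a point with density $h$ to an independent normal sample of size $N-1\ge v/2$. The unordered result has likelihood ratio $N^{-1}\sum_ih(y_i)/\varphi(y_i)$ with respect to a normal sample of size $N$. Its $\chi^2$ divergence, and hence its squared Hellinger distance, is at most $N^{-1}\int h^2/\varphi$. For $b_l^+$, this is at most $C/(v\rho_l^2)$.

The triangle inequality and the contraction property now give (17).

**Step 4: A good event.** Define
$$\nu_l=\frac1v\sum_jc_{jl}^2\delta_{d_j}-\varphi(t)\,dt,\qquad\omega_J=\frac{\varphi_J^2}{\sqrt v\,r_J^2}\ge v^{-3/2}.$$
There is an event $\Omega$, of probability at least $1-v^{-2}$, on which the following hold.

- **(E1)** All $|d_j|\le\log v$, and the deleted points have index at most $q$.
- **(E2)** Every interval $I$ contains between $\frac v2\int_I\varphi-\log^2v$ and $2v\int_I\varphi+\log^2v$ of the $d_j$.
- **(E3)** For $|t|\le2\log v$ and $\eta(t)/2\le s\le2k\eta(t)$, we have $\|\mathcal M(t+is)-m(t+is)I\|\le v^{2\epsilon-1/2}$.
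- **(E4)** For all $l$, $J$ and $g\in\mathcal G_J$, we have $\int g\,(\xi_l-\xi_l(t_J))\,d\nu_l=O^*(\omega_J)$.

Property (E1) is immediate. For (E2), apply Chernoff's bound to intervals whose endpoints are normal quantiles of order $j/v$.

For (E3), the summands $(d_j-z)^{-1}$ are bounded by $2\sqrt v$. By (3), their second moment is $\operatorname{Im}m(z)/s\le Cv^{2\epsilon}$. Apply Bernstein's inequality on a grid of mesh $v^{-3}$ and extend by continuity.

For (E4), condition as in Step 3. The integrand is supported in $J$ and is $O^*(\varphi_J/r_J^2)$ by (15). Bernstein's inequality bounds the contribution of $j>q$ by this quantity times $C\log^2v\,(\sqrt{\varphi_J\ell_J/v}+1/v)$. The first $q$ terms obey the same bound deterministically. There are at most $v$ cells, so a union bound applies.

We work on $\Omega$ in Steps 5–7. We will also need an estimate on the real axis. If $|t|\le2\log v$ and $t$ is at distance at least $\delta$ from every $d_j$, then
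$$\|\mathcal M(t)-w(t)I\|\le v^{3\epsilon}\Big(v^{-1/2}+\varphi(t)+\frac1{v\delta}\Big). \tag{18}$$
To see this, put $\eta=\eta(t)$ and note that
$$\|\mathcal M(t)-\mathcal M(t+i\eta)\|\le\frac Cv\sum_j\min\Big\{\frac1{|d_j-t|},\frac\eta{|d_j-t|^2}\Big\}.$$
By (E2), at most $4vu(\varphi(t)+u)+\log^2v$ points lie within distance $u$ of $t$. Summing over dyadic $u$ bounds the last display by $C\log^2v\,(\varphi(t)+\eta+1/(v\delta))$. Now use (E3) and $|m(t+i\eta)-w(t)|\le C(\varphi(t)+\eta)$.

Estimate (18) also holds when one summand is omitted from $\mathcal M$, with $\delta$ referring to the remaining points. This is because one summand contributes at most $Cv^{-1/2}$ at $t+i\eta$.

**Step 5: Each eigenvalue is close to its partner.** We claim that
$$|x_i-y_i^0|\le\lambda_i:=\frac{v^{5\epsilon}}{v\,r(y_i^0)}\qquad\text{for all }i. \tag{19}$$
By (6), outside a finite set of $t$,
$$\#\{j:x_j>t\}-\#\{j:y_j^0>t\}=Z_D(t)-\sum_l\iota_l+\sum_l1(t<b_l^-)-\sum_{l\ge1}1(t<b_l^+). \tag{20}$$
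The right side is bounded by a constant.

Suppose that (19) fails. Let $I$ be the open interval of length $\lambda_i$ that starts at $y_i^0$ and points toward $x_i$. The left side of (20) is nonzero throughout $I$. Its boundedness also forces $I$ to contain at most $C$ of the $y_j^0$, and hence at most $C$ of the $d_j$.

By (10), $\varphi$ and $r$ each vary by at most a factor two on $I$. So (E2) gives $\varphi\le Cv^{-5\epsilon}r\log^2v$ on $I$. In particular, $I$ misses every $E_l$.

Choose $t\in I$, different from all $x_j$, at distance at least $c\lambda_i$ from all $d_j$. By (18), (10) and (12),
$$\|\mathcal M(t)-w(t)I\|\le v^{-\epsilon}r(t)<\min_l|w(t)+\gamma_l| .$$
Hence $Z_D(t)=\sum_l1(w(t)+\gamma_l<0)$. By (12), the right side of (20) vanishes at $t$. This contradiction proves (19).

Put $f=y-x$ and $x^s=x+sf$ for $0\le s\le1$. By (15) and (19),
$$|f_i|\le2\lambda_i,\qquad|x_i^s-y_i^0|\le2\lambda_i,\qquad 2\lambda_i\le v^{-1/2}. \tag{21}$$
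Since $\ell_J\ge v^{-1/2+\epsilon}$, property (E2) shows that each $x^s$ satisfies the counting condition of Lemma S4. The coordinates of $y$ are almost surely distinct. Thus those of $x^s$ are distinct for all but finitely many $s$.

**Step 6: The tails.** If $|x_i^s|\ge T-1$, then $y_i^0=d_j$ for some $j$ with $|d_j|\ge T-2$. Within distance one of this point, $r=1$ and $\varphi\le v^{3\epsilon-1/2}$. Let $\delta_j=\min_{j'\ne j}|d_j-d_{j'}|$. We claim that
$$v|f_i|\lesssim v^{-1/2}+\min\{1,1/(v\delta_j)\}. \tag{22}$$

If $\delta_j<v^{6\epsilon-1}$, this follows from (21). Otherwise, $|x_i-d_j|\le\delta_j/2$. Let $B$ be $\mathcal M(x_i)+\Gamma$ with the $j$th summand omitted. By (18),
$$\|B-w(d_j)I-\Gamma\|\le Cv^{3\epsilon}\big(v^{3\epsilon-1/2}+1/(v\delta_j)\big)\le v^{-\epsilon}.$$
By (12), $B$ is invertible and $\|B^{-1}\|\le C\log^2v$.

Applying the matrix determinant lemma to the $j$th summand in (5) gives
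$$x_i-d_j=c_j^\top B^{-1}c_j/v .$$
On the other hand, (16) gives
$$\Xi_j(d_j)=c_j^\top\big(w(d_j)I+\Gamma\big)^{-1}c_j+O^*(v^{-1/2}).$$
Subtracting proves (22).

By (3),
$$\mathbb E\big[\min\{1,(v\delta_j)^{-2}\}\mid d_j=t\big]\le v\int\frac{2\varphi(u)\,du}{1+v^2(u-t)^2}=2\operatorname{Im}m(t+i/v)\le C\big(\varphi(t)+1/v\big).$$
Also $\mathbb P(|d_j|\ge T-2)\lesssim v^{-1/2}$. Squaring (22) and summing therefore gives
$$\mathbb E\Big[1_\Omega\,\sup_s\ v\sum_{|x_i^s|\ge T-1}f_i^2\Big]\lesssim\frac1v. \tag{23}$$

**Step 7: The cells.** We claim that, for every $g\in\mathcal G_J$ and $0\le s\le1$,
$$\sum_if_ig(x_i^s)=O^*(\omega_J). \tag{24}$$
Let $\tilde g(t)=\int_{-\infty}^tg$. At most $Cn_J$ indices contribute, and $|g'|\le C/\ell_J$. By (21), the second-order errors in the Taylor expansions below are
$$O^*\Big(\frac{n_J}{\ell_Jv^2r_J^2}\Big)=O^*\Big(\frac{\varphi_J}{vr_J^2}\Big)=O^*(\omega_J),$$
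where we used $\varphi_J\ge v^{-1/2}$. In particular, the left side of (24) is $\sum_i[\tilde g(y_i)-\tilde g(x_i)]+O^*(\omega_J)$.

By (6) and the construction of $y$,
$$\sum_i\tilde g(x_i)=\sum_j\tilde g(d_j)+\int g\Big(Z_D-\sum_l\iota_l\Big)dt,$$
$$\sum_i\tilde g(y_i)=\sum_j\tilde g(d_j)-\sum_l\tilde g(b_l^-)+\sum_{l\ge1}\tilde g(b_l^+)+\sum_l\int g\xi_l\,(d\nu_l+\varphi\,dt)+O^*(\omega_J).$$
The last integral also counts the deleted points. They contribute $O^*(1/v)$, and only when $J$ meets $[-1,1]$, in which case $\omega_J\ge cv^{-1/2}$.

The vanishing moments of $\vartheta$ give $\int g\Sigma_b=\tilde g(b)+O(v^{-k\epsilon})$ for $b=b_l^\pm$. Indeed, the error is zero unless $b$ is within $\eta(b)$ of $J$, and then $\eta(b)\le Cv^{-\epsilon}\ell_J$.

Put $Z=\pi^{-1}\sum_l\arg(m+\gamma_l)$. Substituting (14) and using (E4), we obtain
$$\sum_if_ig(x_i^s)=-\int g\,d\tau+O^*(\omega_J),\qquad\tau=(Z_D-Z)\,dt-\sum_l\xi_l(t_J)\,\nu_l. \tag{25}$$
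The total variation of $\tau$ is at most $v$. This follows from (15), because $|Z_D-Z|$ is bounded and is at most $C|t|\varphi(t)$ for $|t|\ge2\log v$.

Put $\mathcal R=\mathcal M-mI$ and $\eta_J=\eta(t_J)=v^{-\epsilon}\ell_J$. The Poisson integral of $\tau$ at $z$ is
$$Z_D(z)-Z(z)-\pi^{-1}\sum_l\xi_l(t_J)\operatorname{Im}\mathcal R_{ll}(z). \tag{26}$$
Take $z=t+ip\eta_J$, with $t\in J$ and $1\le p\le k$. Then $\|\mathcal R\|\le v^{2\epsilon-1/2}$ by (E3). Also $\|(mI+\Gamma)^{-1}\|\le C\log^2v/r_J$, by (13) and the boundedness of $m'$. By (10), the product of these norms tends to zero. Hence
$$Z_D(z)-Z(z)=\frac1\pi\operatorname{Im}\int_0^1\operatorname{tr}\big[(mI+\Gamma+u\mathcal R)^{-1}\mathcal R\big]du=\frac1\pi\operatorname{Im}\sum_l\frac{\mathcal R_{ll}}{m+\gamma_l}+O^*\Big(\frac1{vr_J^2}\Big).$$
By (15), $(m(z)+\gamma_l)^{-1}=\xi_l(t_J)+O^*(\varphi_J/r_J^2)$. Since $\xi_l(t_J)$ is real, the leading terms in (26) cancel. Thus (26) is $O^*(v^{-1/2}\varphi_J/r_J^2)$.

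Let $\mathcal P_\eta$ denote convolution with the Poisson kernel of width $\eta$. Its Fourier multiplier at frequency $u$ is $e^{-\eta|u|}$. Therefore
$$g=\sum_{p=1}^k(-1)^{p+1}\binom kp\mathcal P_{p\eta_J}g+(1-\mathcal P_{\eta_J})^kg,\qquad\|(1-\mathcal P_{\eta_J})^kg\|_\infty\le C(\eta_J/\ell_J)^k\le Cv^{-5}.$$
Integrate this identity against $\tau$. Each term of the sum becomes the integral of $g$ against (26), which is $O^*(\omega_J)$. The remainder contributes $O(v^{-4})$. Together with (25), this proves (24).

**Step 8: Conclusion.** By bounded overlap and (11),
$$\sum_J\frac{\omega_J^2}{\varphi_J\ell_J}=\frac{v^{2\epsilon}}v\sum_J\frac{\varphi_J\ell_J}{r_J^4}\lesssim\frac1{v\rho^2}.$$
Also $|f|^2\le1$ by (21). Lemma S4, (7), (23) and (24) now give
$$\mathbb E\,\mathsf h^2(Q_x,Q_y)\le\mathbb E\big[1_\Omega\,\mathsf h^2(Q_x,Q_y)\big]+2v^{-2}\lesssim\frac1{v\rho^2}.$$
Joint convexity and (17) prove (9), and hence Theorem 1. ∎

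### S4 Proof of Theorem 2

It suffices to prove the bounds with $v^{-\epsilon}$ replaced by $v^{-C_0\epsilon}$, for small $\epsilon$ and an absolute constant $C_0$.

The Hellinger bound follows from (2). Indeed, center $Y$ at the midpoint of its two means and apply Cauchy–Schwarz to $\int Y\,d(P_S-P_0)$. This gives
$$\Delta^2\le\mathsf h^2(P_S,P_0)\big(2\operatorname{Var}_SY+2\operatorname{Var}_0Y+\Delta^2\big).$$

*Weak structure: $\theta^2\le4\epsilon\log v$.* Take $Y=\operatorname{tr}M^2$. Then $\Delta=\|S\|_F^2\ge K^{-2}$. By (4), the covariance operator of $M$ has norm at most three. The Poincaré inequality gives $\operatorname{Var}Y\le12\,\mathbb E\|M\|_F^2\le Cv$ under both laws. This proves (2).

*Very strong structure: $\theta^2>9\log v$.* With probability tending to one, $\|X\|<\frac32\sqrt{\log v}$. Thus $Y=1(\|M\|>\frac32\sqrt{\log v})$ has mean tending to zero under $P_0$ and to one under $P_S$. This proves both (a) and (b).

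From now on, $4\epsilon\log v\le\theta^2\le9\log v$. Since $-X$ has the law of $X$, we may assume that $\theta_1=\theta$. Put
$$\eta=v^\epsilon\max\{\varphi(\theta),v^{-1/2}\}\le v^{-\epsilon},\qquad\mathcal D=\{t+is:\ |t-\theta|\le2,\ \eta/2\le s\le2\eta\}.$$
Let $G=(X-z)^{-1}$. Let $\bar\nu$ be the mean empirical spectral measure of $X$, and let $\bar m=v^{-1}\mathbb E\operatorname{tr}G$ be its Stieltjes transform.

Let $G^{(j)}$ be the resolvent with row and column $j$ removed. Let $h_j$ be column $j$ of $X$ without its diagonal entry, and put $U_j=|G^{(j)}h_j|^2$. For $z=t+is$, the Schur complement formulas give
$$G_{jj}=\frac1{d_j-\zeta_j},\qquad\zeta_j=z-(X-D)_{jj}+h_j^\top G^{(j)}h_j,\qquad\operatorname{Im}\zeta_j=s(1+U_j), \tag{27}$$
$$|\operatorname{tr}G-\operatorname{tr}G^{(j)}|\le(1+U_j)|G_{jj}|\le1/s. \tag{28}$$
Neither $\zeta_j$ nor $U_j$ depends on $d_j$.

**Lemma S5.** *The measure $\bar\nu$ is the sum of a measure with density at most $2\varphi((|t|-6)_+)$ and a measure of mass at most $e^{-cv}$. Uniformly on $\mathcal D$,*
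$$\bar m(z)=-\frac1z+O(\theta^{-3}),\qquad\bar m'(z)=\frac{1+o(1)}{\theta^2},\qquad\frac{\operatorname{Im}\bar m(z)}{s}=\frac{1+o(1)}{\theta^2}. \tag{29}$$

*Proof.* We use the averaging argument of Wegner (1981). By (27), the Lebesgue integral of $\operatorname{Im}G_{jj}$ in $d_j$ equals $\pi$. By Stieltjes inversion, the Lebesgue integral of $1_I(X)_{jj}$ in $d_j$ equals $|I|$ for every interval $I$.

Except with probability $e^{-cv}$, we have $\|X-D\|\le4$. On this event, a unit eigenvector $u$ with eigenvalue $\lambda$ satisfies $\sum_j(d_j-\lambda)^2u_j^2\le16$. At least half of its squared norm thus lies on indices with $|d_j-\lambda|\le6$. The number of eigenvalues in $I$ is therefore at most
$$2\sum_j1\big(\operatorname{dist}(d_j,I)\le6\big)\,1_I(X)_{jj}.$$
Taking expectations proves the first claim.

On $|\lambda-t|\le1$, the density bound is at most $v^{\epsilon/2}\varphi(\theta)$. This region contributes $O(v^{-\epsilon/2})$ to $\int|\lambda-z|^{-p}d\bar\nu$ for $p=1,2$. The rest of $\{|\lambda|\ge\theta/2\}$ contributes $O(e^{-c\theta^2})$. On $|\lambda|<\theta/2$, expand the integrands about $\lambda=0$. Since $\bar\nu$ is symmetric with bounded second moment, (29) follows. ∎

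**Lemma S6.** *Uniformly on $\mathcal D$,*
$$\operatorname{Var}\operatorname{tr}G\le Cv,\qquad\mathbb E\|\mathcal M_X-\bar mI\|^2\le C/v .$$

*Proof.* Write $\mathcal V=\operatorname{Var}\operatorname{tr}G$ and $U=v^{-1}\operatorname{tr}|G|^2=\operatorname{Im}\operatorname{tr}G/(vs)$. By (29),
$$\mathbb EU\le1,\qquad\mathbb EU^2\le1+\mathcal V/(vs)^2 .$$
We apply the Efron–Stein inequality to the independent blocks $(W,d_0),d_1,\dots,d_v$. By the Poincaré inequality, the first block contributes at most
$$\frac Cv\,\mathbb E\operatorname{tr}|G|^4+\frac1v\,\mathbb E|\operatorname{tr}G^2|^2\le Cs^{-2}+v\,\mathbb EU^2 .$$

For the other blocks, we first show that $|\zeta_j-z|\le C$ with probability at least $1-1/v$. Given $d_0$, the mean of $v^{-1}\operatorname{tr}G$ is bounded by $\sup|m|$, by (27). By (28) and the bounded differences inequality over rows, $v^{-1}\operatorname{tr}G$ is within one of that mean, except with probability $Ce^{-cvs^2}$. The Gaussian chaos inequality gives
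$$|h_j^\top G^{(j)}h_j-v^{-1}\operatorname{tr}G^{(j)}|\le1,$$
with the same exceptional probability. Finally, $|(X-D)_{jj}|\le1$ except with probability $e^{-cv}$. Since $vs^2\ge v^{2\epsilon}/4$, the assertion follows.

When $|\zeta_j-z|\le C$, we have $\varphi(\operatorname{Re}\zeta_j)\le s$. Equations (27), (28) and (3) then give
$$\operatorname{Var}_{d_j}\operatorname{tr}G\le(1+U_j)\frac{\operatorname{Im}m(\zeta_j)}s\le C(1+U_j)^2 .$$
In every case this conditional variance is at most $s^{-2}\le v$. Moreover, Gaussian moments and (28) give
$$\mathbb EU_j^2\le3\,\mathbb E\big(v^{-1}\operatorname{tr}|G^{(j)}|^2\big)^2\le3\,\mathbb E(U+1)^2 .$$
Altogether,
$$\mathcal V\le Cv(1+\mathbb EU^2)\le Cv+C\mathcal V/(vs^2).$$
Since $vs^2\to\infty$, we conclude that $\mathcal V\le Cv$.

Now consider $(\mathcal M_X)_{ll'}=v^{-1}\sum_{i,j}c_{il}G_{ij}c_{jl'}$. The law of $X$ is invariant under conjugation by diagonal sign matrices. Hence the $G_{ij}$ with $i<j$ are orthogonal in $L^2$, and the off-diagonal part has second moment at most $C\,\mathbb EU/v$.

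The diagonal part is $\delta_{ll'}v^{-1}\operatorname{tr}G+\sum_j\alpha_jG_{jj}$, where $\sum_j\alpha_j=0$ and $|\alpha_j|\le C/v$. By exchangeability, the last sum has second moment at most $2\sum_j\alpha_j^2\,\mathbb E|G_{11}|^2\le C/v$. Together with $\mathcal V\le Cv$, this proves the second bound. ∎

*Proof of (a).* By (29), the function $\operatorname{Re}\bar m(t+i\eta)+1/\theta$ has opposite signs at $t=\theta\pm1$. Let $t_*$ be a zero between these points, and put
$$z_*=t_*+i\eta,\qquad\psi(\lambda)=\frac{\eta^2}{(\lambda-t_*)^2+\eta^2},\qquad Y=\operatorname{tr}\psi(M).$$
Logarithmic differentiation of (5) gives
$$\operatorname{tr}\psi(X^S)-\operatorname{tr}\psi(X)=-\eta\operatorname{Im}\operatorname{tr}\big[(\mathcal M_X+\Gamma)^{-1}\mathcal M_X'\big](z_*).$$
By Lemma S6 and Cauchy's formula on the circle of radius $\eta/2$ about $z_*$,
$$\mathcal M_X(z_*)=\bar m(z_*)I+o_P(\eta\theta^{-2}),\qquad\mathcal M_X'(z_*)=\bar m'(z_*)I+o_P(\theta^{-2}).$$

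Write $\bar m(z_*)+\gamma_l=(s_l+i)\operatorname{Im}\bar m(z_*)$, with $s_l$ real. Then $s_1=0$ and $|s_0|\to\infty$. Using (29), we obtain
$$\operatorname{tr}\psi(X^S)-\operatorname{tr}\psi(X)=\sum_{l=0}^R\frac1{1+s_l^2}+o_P(1)\ge1-o_P(1). \tag{30}$$
For the null matrix only the term $l=0$ is present, so
$$\operatorname{tr}\psi(X^0)-\operatorname{tr}\psi(X)=o_P(1). \tag{31}$$

By (6), both differences are bounded by a constant. Hence $\Delta\ge1-o(1)$. Since $\operatorname{tr}\psi(X)=\eta\operatorname{Im}\operatorname{tr}G(z_*)$, Lemma S6 bounds both variances of $Y$ by
$$C(v\eta^2+1)\le Cv^{2\epsilon}\max(1,ve^{-\theta^2}).$$
This proves (2).

*Proof of (b).* Choose $\epsilon\le\min(\delta/8,1/100)$. Then $\eta=v^{\epsilon-1/2}$. The function $\psi_+=(\psi-v^{-2\epsilon})_+$ is supported within distance $v^{2\epsilon-1/2}$ of $t_*$. By Lemma S5, the expected number of eigenvalues of $X$ in this window is at most
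$$Cv^{1/2+2\epsilon}\varphi(\theta-8)+ve^{-cv}\le v^{3\epsilon-\delta/2}\to0 .$$
So $\operatorname{tr}\psi_+(X)=0$ with probability tending to one.

The function $\psi-\psi_+$ vanishes at infinity and has total variation $2v^{-2\epsilon}$. By (6), replacing $\psi$ with $\psi_+$ changes the differences in (30) and (31) by $O(v^{-2\epsilon})$. The event $\{\operatorname{tr}\psi_+(M)>1/2\}$ therefore has probability tending to one under $P_S$ and to zero under $P_0$. ∎
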